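\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\er}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}[1]{1_{#1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Undiscounted optimal stopping in the critical case:\\ reduction to a scalar equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the long-horizon behaviour of undiscounted optimal stopping of an ergodic Feller-Markov process when the running reward has mean zero under the invariant measure $\mu$. Both rewards may be unbounded in either direction. Under a summability condition which combines the strong mixing coefficients with the tails of the rewards, the value function for the horizon $T$ equals $q+v(T)+o(1)$ in $L^1(\mu)$. Here $q$ is the zero-potential of the running reward and $v'=H(v)$, with a convex function $H$ determined by infinite horizon problems. Hence the process is asymptotically worth as much as a Poisson stream of independent offers. No domain of attraction is assumed, and the result follows from a non-asymptotic estimate with a universal constant. The expansion is locally uniform for bounded rewards if $\mu$ has full support and the convergence to $\mu$ in total variation has a locally uniform integrable rate. An example shows that summability cannot be relaxed to decay of order $1/k$.
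\end{abstract}

\section{Introduction}
Consider a Feller-Markov process $(X_t)$ on a locally compact separable metric space $E$, with an invariant probability measure $\mu$. We write $\prob^x,\ee^x$ for the process started at $x$ and $\prob^\mu,\ee^\mu$ for the stationary process. For continuous functions $f,g$ put
\begin{equation}\label{eqn:problem}
J_t=\int_0^t f(X_s)ds+g(X_t),\qquad w_T(x)=\sup_{\tau\le T}\ee^x\{J_\tau\}.
\end{equation}
We ask how $w_T$ behaves as $T\to\infty$ when $\mu(f)=0$. This includes the problem of maximising $\ee^x\{g(X_\tau)\}$ before a distant deadline.

Palczewski and Stettner \cite{PS14,PS16} solved the infinite horizon problem for $\mu(f)<0$, assuming in particular an integrable rate of convergence to $\mu$ in total variation. For $\mu(f)>0$ it pays to wait for ever. The case $\mu(f)=0$ is called a grey area in \cite[Section 2]{PS14} and is left open there. Terminal rewards which are unbounded from above on the support of $\mu$ are not covered either: \cite{PS16} requires $\sup_{t\ge0}g^+(X_t)$ to be integrable, and ergodicity then bounds $g$ from above on that support. The two questions are related, because a running reward of mean zero acts as the terminal reward $-q$, where $q=\int_0^\infty P_tf\,dt$ is its zero-potential, and $q$ is often unbounded. The infinite horizon value is then typically infinite, and one needs to know how $w_T$ grows and when to stop.

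The answer is given by one function of one real variable,
\begin{equation}\label{eqn:H}
H(z)=\sup_\tau\frac{\ee^\mu\{J_\tau\}-z}{\ee^\mu\{\tau\}},
\end{equation}
where $\tau$ runs over bounded stopping times with a positive mean. This is the best reward per unit time of a cycle which ends with a restart from $\mu$ at the price $z$, a quantity familiar from average cost impulse control \cite{PS17}. Its inverse is the $\mu$-mean of the infinite horizon value function of \cite{PS16} for the running reward $f-\ve$, viewed as a function of $\ve$. Under the mixing condition (M) of Section \ref{sec:prem} we prove that
\begin{equation}\label{eqn:expansion}
w_T=q+v(T)+o(1)\quad\text{in }L^1(\mu),\qquad\text{where}\quad v'=H(v),\quad v(0)=\mu(g).
\end{equation}
The error tends to zero without any rescaling, however fast $v$ grows. For bounded rewards, (M) follows from the ergodicity assumption of \cite{PS16}; under that assumption the convergence is uniform on compact sets if $\mu$ has full support or $v(T)\to\infty$. Behind \eqref{eqn:expansion} is an estimate valid for all $T$, Theorem \ref{thm:main}. For an exponentially mixing process and rewards with a moment of order $p>1$ on the unit time interval, it identifies $\mu(w_T)$ with $v(T)$ up to a change of the horizon by $O(\log^2T)$ and an additive error $T^{-N}$, for any $N$.

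The function $H$ is convex and decreases to zero, so $H(z)=\int(y-z)^+\nu(dy)$ for $z>\mu(g)$, with $\nu=H''$. Therefore $v$ is the value of the classical selling problem in which independent offers arrive as a Poisson process with the intensity $dt\,\nu(dy)$ and $\mu(g)$ is paid if none is accepted \cite{Karlin,Elfving}. It is the continuous time version of the problem of Cayley and Moser \cite{Moser}. In this sense all dependence in $(X_t)$ is absorbed in the measure $\nu$.

Earlier work on long horizons relies on extreme value theory. Kennedy and Kertz \cite{KK90,KK91} treated independent variables from a domain of attraction. K\"uhne and R\"uschendorf \cite{KR03a,KR03b} obtained limiting differential equations for classes of dependent sequences, such as moving averages and hidden Markov chains; see also \cite{FR}. They assume that the normalised point processes of rewards converge to a Poisson or a Poisson cluster process, and describe the value on the scale of that normalisation. We assume neither regularity of tails nor convergence of point processes. Convergence of $w_T$ to a finite stationary value, a different regime, is studied in \cite{KRoz}. Critical stopping of a random walk in a random scenery is studied by other methods in \cite{BPS,BP}. Our result is a counterpart for optimal stopping of phantom distribution functions \cite{OBrien,DJL}, which compare maxima of stationary and of independent sequences.

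Section \ref{sec:prem} contains assumptions and a concentration lemma. Section \ref{sec:infinite} shows that the infinite horizon value functions, taken modulo constants, form a curve of finite length in $L^1(\mu)$ as $\ve\downarrow0$. In Section \ref{sec:finite} we show that $w_T$ follows this curve and prove the main theorems. Stopping times are discussed in Section \ref{sec:times} and examples in Section \ref{sec:examples}.

\section{Preliminaries}\label{sec:prem}
The process is conservative and has right-continuous paths with left limits. Its semigroup is $(P_t)$, and $P=P_1$. The norm of $L^1(\mu)$ is denoted by $\|\cdot\|$, and relations between functions hold $\mu$-a.e.\ unless stated otherwise. The strong mixing coefficients
\[
\alpha(k)=\sup_{A,B}\big|\prob^\mu\{X_0\in A,\ X_k\in B\}-\mu(A)\mu(B)\big|,\qquad k=0,1,\dots,
\]
form a non-increasing sequence. The size of rewards is measured by
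\[
\xi=1+\sup_{t\le1}|g(X_t)|+\int_0^1|f(X_s)|ds,\qquad M=\ee^\mu\{\xi\},\qquad
\Lambda(p)=\int_0^\infty p\wedge\prob^\mu\{\xi>y\}\,dy .
\]
We put $\theta(k)=\Lambda(\alpha(k))$. In Sections \ref{sec:prem}--\ref{sec:times} we assume that $\mu(f)=0$ and
\begin{description}
\item[(A1)] $P_t$ maps the space of continuous functions vanishing at infinity into itself;
\item[(M)] $M<\infty$ and $\sum_{k\ge0}\theta(k)<\infty$.
\end{description}
Condition (M) is the first moment version of the condition of Doukhan, Massart and Rio \cite{DMR}. For bounded rewards it reads $\sum\alpha(k)<\infty$. In general $\theta(k)\le(\ee^\mu\{\xi^p\})^{1/p}\alpha(k)^{1-1/p}$ for $p>1$. Hence a spectral gap in $L^2(\mu)$ and a moment of $\xi$ of order $p>1$ suffice, and convergence in total variation is not required. Two further assumptions are in force only where they are named:
\begin{description}
\item[(A2)] There are a function $K$, bounded on compact sets, and a summable sequence $h$ such that $|P_k\phi(x)-\mu(\phi)|\le K(x)h(k)$ for all $x,k$ and all Borel $\phi$ satisfying $|\phi(y)|\le\ee^y\{\xi\}$, $y\in E$.
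\item[(B)] For each $T$, the variable $\sup_{t\le T}|g(X_t)|+\int_0^T|f(X_s)|ds$ is uniformly integrable under the measures $\prob^x$ with $x$ in any given compact set.
\end{description}
For bounded rewards (B) is trivial and (A2) follows from the assumption with the same label in \cite{PS16}.

Dividing $f,g$ and $\xi$ by $M$ divides $w_T,q,v$ and $\theta$ by $M$. Apart from the statement of Theorem \ref{thm:main} and Section \ref{sec:examples}, \emph{we use this normalisation, so that $M=1$}. Then $\Lambda$ is continuous and concave, $\Lambda(0)=0$, and $p\le\Lambda(p)\le1$ on $[0,1]$. In particular $\alpha\le\theta\le1$. We write $\Theta=1+\sum_{k\ge0}\theta(k)$. In Sections \ref{sec:prem}--\ref{sec:times} the letter $C$ stands for numerical constants.

We shall measure functions modulo constants with the seminorm
\[
[u]=\mu\big((u-\mu(u))^+\big)=\mu\big((\mu(u)-u)^+\big)=\tfrac12\|u-\mu(u)\| .
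\]
It is not increased by $P_t$, and $[u]\le\mu(u)$ for $u\ge0$. Also $[P_k\phi]\le\alpha(k)$ for $0\le\phi\le1$, so $P_ku\to\mu(u)$ in $L^1(\mu)$ for every integrable $u$. Let $\eta=2\xi+4$ and $F(x)=\ee^x\{\eta\}$. If $\prob^\mu\{A\}\le p\le1$, then
\begin{equation}\label{eqn:eta}
\ee^\mu\{\eta\ind{A}\}\le\int_0^\infty p\wedge\prob^\mu\{\eta>y\}\,dy=4p+2\Lambda(p)\le6\Lambda(p).
\end{equation}
The following is a form of Rio's covariance inequality \cite{Rio}.

\begin{lemma}\label{lem:cov}
If $0\le\phi\le F$, then $[P_k\phi]\le\mu(\phi)\wedge6\theta(k)$.
\end{lemma}
\begin{proof}
The first bound is clear. Write $\phi=\int_0^\infty\phi_y\,dy$ with $\phi_y(x)=\phi(x)\prob^x\{\eta>y\}/F(x)\in[0,1]$. Then $[P_k\phi_y]\le\alpha(k)\wedge\prob^\mu\{\eta>y\}$, and \eqref{eqn:eta} gives the second bound.
\end{proof}

Put $q_t=\int_0^tP_sf\,ds$. We have $\mu(q_t)=0$, $q_{n+t}=q_n+P_nq_t$, and $|q_t|\le F$ for $t\le1$. By Lemma \ref{lem:cov}, $q_t$ converges in $L^1(\mu)$ to the zero-potential $q$, and
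\begin{equation}\label{eqn:q}
q=q_t+P_tq,\qquad \mu(q)=0,\qquad\|q-q_n\|\le C\sum_{k\ge n}\theta(k).
\end{equation}

The next lemma applies, for instance, to the mean hitting time of a set. The bound depends on the set only through the mean.

\begin{lemma}\label{lem:conc}
If $\phi\ge0$ is integrable and $\phi\le1+P\phi$, then for every $k\ge0$
\[
[\phi]\le k+2\mu(\phi)\alpha(k)+12\sum_{j\ge0}\alpha(j).
\]
\end{lemma}
\begin{proof}
Let $m=\mu(\phi)$ and $\psi=(\phi-2m)^+$. As $\phi\le k+P_k\phi$,
\[
[\phi]\le k+[P_k\phi]\le k+[P_k(\phi\wedge2m)]+[P_k\psi]\le k+2m\alpha(k)+\mu(\psi).
\]
The function $\psi$ satisfies $\psi\le1+P\psi$ and vanishes on a set $B$ with $\mu(B)\ge1/2$. To bound $\mu(\psi)$ we use a filling scheme in the manner of Chacon and Ornstein \cite{CO}. Define an increasing sequence by
\[
y_0=0,\qquad y_{n+1}=(1-4\cdot\ind{B}+Py_n)^+ .
\]
The functions $\chi_n=y_{n+1}-Py_n$ take values in $[-3,1]$, have non-negative means, and satisfy $\chi_n\le1-4\cdot\ind{B}+3\cdot\ind{\{y_{n+1}=0\}}$. Therefore
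\begin{equation}\label{eqn:filling}
\mu\{y_{n}=0\}\ge\tfrac13,\qquad y_n=\sum_{j<n}P_j\chi_{n-1-j}.
\end{equation}
It follows that $\frac13\mu(y_n)\le[y_n]\le4\sum_j\alpha(j)$. The limit $y=\lim y_n$ thus has mean at most $12\sum_j\alpha(j)$, and $y=1+Py$ outside $B$. The function $u=(\psi-y)^+$ vanishes on $B$ and satisfies $u\le Pu$. Hence $u\le P_nu\to\mu(u)$, so $u$ is constant and equal to zero. This gives $\mu(\psi)\le\mu(y)$.
\end{proof}

\begin{lemma}\label{lem:A2}
For bounded $f$ and $g$, condition {\rm(M)} is a consequence of {\rm(A2)}.
\end{lemma}
\begin{proof}
Take a compact set $B$ with $\mu(B)\ge1/2$. The sequence $h_B(k)=\sup_{x\in B}\|P_k(x,\cdot)-\mu\|_{TV}$ is non-increasing and summable. The derivation of \eqref{eqn:filling} did not use (M). It shows that $y_n$ vanishes at some point of $B$, and so $\mu(y_n)\le3\sum_kh_B(k)$. Let $N$ be the first integer time at which the process is in $B$. Since $y=1+Py$ outside $B$, we have $\ee^x\{N\}\le y(x)$ and $\ee^\mu\{N\}<\infty$. By the strong Markov property $\alpha(k)\le2\prob^\mu\{N>k/2\}+h_B(\lceil k/2\rceil)$, which is summable.
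\end{proof}

For $c\in\er$ and $u\in L^1(\mu)$ define
\[
\cS^c_tu(x)=\sup_{\tau\le t}\ee^x\Big\{\int_0^\tau\big(f(X_s)-c\big)ds+\ind{\tau<t}\,g(X_\tau)+\ind{\tau=t}\,u(X_t)\Big\},\qquad w^c_T=\cS^c_Tg .
\]
We omit the superscript when $c=0$. By right-continuity and dominated convergence, the supremum is the increasing limit of suprema over stopping times with values in finer and finer grids. Backward induction on the grids shows that $\cS^c_tu$ is measurable, that $\mu(\cS^c_tu)$ is the corresponding supremum under $\prob^\mu$, and that $\cS^c_{s+t}=\cS^c_s\cS^c_t$. Comparing payoffs, we obtain for $c\le\ve$
\begin{gather}
\cS^c_tu-\cS^c_tu'\le P_t(u-u')^+,\label{eqn:contraction}\\
\cS^c_tu\le\cS^\ve_tu+(\ve-c)t,\qquad\cS^\ve_tu\le\cS^c_t\big(u-(\ve-c)t\big).\label{eqn:costs}
\end{gather}
By \eqref{eqn:contraction}, $\cS^c_t$ preserves order and does not increase distances in $L^1(\mu)$. Subtracting the payoff of $\tau=1$, we write $\cS^c_1u=q_1-c+Pu+D^c(u)$, where
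\[
D^c(u)(x)=\sup_{\tau\le1}\ee^x\Big\{\ind{\tau<1}\Big(g(X_\tau)-u(X_1)-\int_\tau^1\big(f(X_s)-c\big)ds\Big)\Big\}.
\]
For $u\ge g$ and $|c|\le4$ this gives
\begin{gather}
0\le D^c(u)(x)\le\ee^x\big\{\big(\eta-(u-g)(X_1)\big)^+\big\}\le F(x),\label{eqn:D}\\
\cS^c_nu=P_nu+q_n-cn+\sum_{k<n}P_kD^c(\cS^c_{n-1-k}u).\label{eqn:iterated}
\end{gather}

\section{Optimal stopping on infinite interval with a vanishing cost}\label{sec:infinite}
For $\ve\ge0$ let
\[
W_\ve=\lim_{T\to\infty}w^\ve_T,\qquad\omega(\ve)=\mu(W_\ve)=\sup_{\tau\text{ bounded}}\ee^\mu\{J_\tau-\ve\tau\}.
\]
Thus $W_\ve$ is the value function of \cite{PS16} for the running reward $f-\ve$. We put $z_0=\omega(4)$, $z^*=\omega(0)\le\infty$ and
\[
\Psi(\ve)=\Theta\ve+\sum_{k\ge0}\ve\wedge288\,\theta(k).
\]
By (M), $\Psi(\ve)\to0$ as $\ve\to0$. The main result of this section is Proposition \ref{prop:length}. We first show that $W_\ve$ is finite although $g$ need not be bounded from above.

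\begin{lemma}\label{lem:W}
For $\ve>0$ the function $W_\ve$ is integrable and $\cS^\ve_tW_\ve=W_\ve$. Moreover, $z_0-\mu(g)\le C\Theta$. For $0<\ve\le4$ the function $D_\ve=D^\ve(W_\ve)$ has mean $\ve$, and
\begin{equation}\label{eqn:series}
W_\ve=\omega(\ve)+\sum_{k\ge0}P_k(q_1+D_\ve-\ve),\qquad[W_\ve-q]\le\Psi(\ve).
\end{equation}
If $z^*<\infty$, the same holds for $\ve=0$.
\end{lemma}
\begin{proof}
Since $W_\ve\ge g$ is non-increasing in $\ve$, it suffices to prove integrability for $\ve\le4$. Let $Y_n=w_n^\ve-g\ge0$. By \eqref{eqn:D}, \eqref{eqn:iterated} and Lemma \ref{lem:cov}, $[Y_n]\le C\Theta$. As $w^\ve_{n+1}\ge w^\ve_n$,
\[
\ve\le\mu\big(D^\ve(w^\ve_n)\big)\le\ee^\mu\big\{(\eta-Y_n(X_1))^+\big\}.
\]
If $\mu(Y_n)\to\infty$, then $Y_n\to\infty$ in measure and the right-hand side tends to zero, which is impossible. So $W_\ve$ is integrable. For $\ve=4$ the right-hand side is at most $2+4\mu\{Y_n<4\}$. Hence $\mu\{Y_n<4\}\ge1/2$ and $\mu(Y_n)\le4+2[Y_n]\le C\Theta$.

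Whenever $W_\ve$ is integrable, $w^\ve_T\to W_\ve$ in $L^1(\mu)$, so $W_\ve$ is a fixed point of $\cS_t^\ve$. In particular $W_\ve=PW_\ve+q_1+D_\ve-\ve$. Integration gives $\mu(D_\ve)=\ve$, and iteration gives the series in \eqref{eqn:series}. The estimate follows from Lemma \ref{lem:cov}.
\end{proof}

\begin{lemma}\label{lem:H}
The function $H$ is non-negative, convex and non-increasing, and for $\ve\ge0$
\begin{equation}\label{eqn:inverse}
H(z)\le\ve\iff\omega(\ve)\le z.
\end{equation}
It is finite on $(\mu(g),\infty)$, continuous on $[z_0,\infty)$, tends to zero at infinity, and vanishes exactly for $z\ge z^*$. If $0<H(z)<\infty$, then $\omega(H(z))=z$. If $\ve>0$ and $\omega(\ve)>\mu(g)$, then $H(\omega(\ve))=\ve$.
\end{lemma}
\begin{proof}
As a supremum of decreasing affine functions, $H$ is convex, non-increasing and lower semicontinuous. For deterministic $t$ we have $\ee^\mu\{J_t\}=\mu(g)$. Letting $t\to\infty$ shows that $H\ge0$. Letting $t\to0$ shows that $\tau=0$ may be left out in the definition of $\omega$, which proves \eqref{eqn:inverse}. For $\ve\ge1$ we have $W_\ve\le\cS^\ve_1W_1$, so
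\[
\omega(\ve)\le\ee^\mu\Big\{\sup_{t<1}(J_t-\ve t)\vee\big(\xi+W_1(X_1)-\ve\big)\Big\}.
\]
By right-continuity the right-hand side tends to $\mu(g)$ as $\ve\to\infty$. Hence $H$ is finite, and so continuous, on $(\mu(g),\infty)$. The other assertions follow from \eqref{eqn:inverse}, lower semicontinuity, and the continuity of the finite convex function $\omega$ on $(0,\infty)$.
\end{proof}

\begin{prop}\label{prop:length}
For $0<\ve'<\ve\le4$, and also for $\ve'=0$ if $z^*<\infty$,
\[
[W_{\ve'}-W_\ve]\le24\big(\Psi(\ve)-\Psi(\ve')\big).
\]
\end{prop}
\begin{proof}
The case $\ve'=0$ follows by passing to the limit, so let $\ve'>0$. Put $r=\ve'/2$ and
\[
\phi=\frac{W_{\ve'}-W_\ve}{\ve-\ve'},\qquad\phi_*=\frac{W_r-W_{2r}}{r},\qquad m=\mu(\phi_*).
\]
By the fixed point property, \eqref{eqn:contraction} and \eqref{eqn:costs}, both functions satisfy the assumptions of Lemma \ref{lem:conc}. Convexity of $\omega$ gives $\mu(\phi)\le m$. Choose $p\in(0,1/9]$ with $\Lambda(p)=r/18$. We claim that
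\begin{equation}\label{eqn:kac}
mp\le1+2[\phi_*].
\end{equation}
Suppose not. As $mp>2[\phi_*]$, the event $\{\phi_*(X_1)<m/2\}$ has $\prob^\mu$-probability less than $p$. So does the event $\{\eta>rm/2\}$, for otherwise the integral in \eqref{eqn:eta} would be at least $prm/2>r/2>6\Lambda(p)$. Outside these two events $\eta\le r\phi_*(X_1)\le(W_r-g)(X_1)$. By \eqref{eqn:D} and \eqref{eqn:eta}, $r=\mu(D_r)\le12\Lambda(p)=2r/3$. This contradiction proves \eqref{eqn:kac}.

Let $k=k(\ve')$ be the least index with $288\,\theta(k)\le\ve'$. Then $\Lambda(\alpha(k))\le\Lambda(p)/8\le\Lambda(p/8)$. Since $\Lambda$ is strictly increasing where it is less than $1$, we get $\alpha(k)\le p/8$. Write $A=\sum_j\alpha(j)\le\Theta-1$. Combining \eqref{eqn:kac} with Lemma \ref{lem:conc} for $\phi_*$ yields
\[
8m\alpha(k)\le1+2k+4m\alpha(k)+24A,
\]
that is, $2m\alpha(k)\le\frac12+k+12A$. Lemma \ref{lem:conc} for $\phi$ now gives $[\phi]\le24(\Theta+k)$, or
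\[
[W_{\ve'}-W_\ve]\le24(\ve-\ve')\big(\Theta+k(\ve')\big).
\]
The monotone function $\Theta+k(\cdot)$ is the right derivative of $\Psi$. Apply the last estimate to the intervals of a partition of $[\ve',\ve]$, add up, and let the mesh tend to zero.
\end{proof}

It is convenient to index the value functions by their means. For $z\ge z_0$ define
\[
U_z=W_{H(z)}+z-\omega(H(z)).
\]
This is $W_{H(z)}$ for $z<z^*$, and $W_0+z-z^*$ for $z\ge z^*$. We have
\begin{equation}\label{eqn:U}
U_z\ge g,\qquad\mu(U_z)=z,\qquad\cS^{H(z)}_tU_z=U_z,\qquad\|U_z-q-z\|\le2\Psi(H(z)).
\end{equation}
For $z>z^*$ the third relation holds because $\cS_tU_z\le U_z$ by \eqref{eqn:contraction}, while $\mu(\cS_tU_z)\ge z$ by the choice $\tau=t$.

\section{Optimal stopping on a long finite interval}\label{sec:finite}
Let $v^c$ be the solution of
\[
\frac{d}{dT}v^c=\big(H(v^c)-c\big)^+,\qquad v^c(0)=\mu(g).
\]
Since $H(\mu(g))$ may be infinite, this means that $T=\int_{\mu(g)}^{v^c(T)}(H(z)-c)^{-1}dz$ if $H(\mu(g))>c$, and that $v^c$ is constant otherwise. The function $v=v^0$ is concave, $v(T)\to z^*$ and $v'(T)\to0$. We compare it with $V(T)=\mu(w_T)$. The following two theorems are our main results.

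\begin{theorem}\label{thm:main}
There is a numerical constant $C$ with the following property. Assume {\rm(A1)}, {\rm(M)} and $\mu(f)=0$. Let an integer $\ell\ge1$ and $\delta\in(0,M]$ satisfy $\sum_{k\ge\ell}\theta(k)\le\delta$, and put $s=C\ell\log(2M\ell/\delta)$. Then for all $T\ge0$
\begin{equation}\label{eqn:main}
V(T)\le v(T+s)+C\delta,\qquad v(T)\le V(T+s)+C\delta.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:expansion}
Assume {\rm(A1)}, {\rm(M)} and $\mu(f)=0$. Then
\begin{equation}\label{eqn:window}
\lim_{T\to\infty,\ c\to0}\big\|w^c_T-q-v^c(T)\big\|=0,
\end{equation}
with no relation imposed between $T$ and $c$; the value $c=0$ is allowed and gives \eqref{eqn:expansion}. Moreover, $W_0=q+z^*$ and $z^*=\esssup(g-q)\le\infty$.
\end{theorem}

As $w_T^c$ corresponds to a running reward with the mean $-c$, formula \eqref{eqn:window} describes the whole transition through the critical case. The proofs rest on two lemmas. For $a\ge z_0$ and $c\le H(a)$ denote by $\Phi^c_t(a)$ the solution of $z'=H(z)-c$ started at $a$, and write $\Phi=\Phi^0$. This solution is non-decreasing in $t$ and $H\ge c$ along it.

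\begin{lemma}\label{lem:tracking}
For $a\ge z_0$, $c\le H(a)$ and every $t\ge0$,
\[
\big\|\cS^c_tU_a-U_{\Phi^c_t(a)}\big\|\le50\,\Psi(H(a)).
\]
\end{lemma}
\begin{proof}
Take a step of length $r\le1$ along the solution, from $z$ to $z'=\Phi^c_r(z)$. Put $\ve=H(z)$, $\ve'=H(z')$ and $\Delta=U_{z'}-U_z$. Then $\ve\ge\ve'\ge c$ and $(\ve'-c)r\le\mu(\Delta)\le(\ve-c)r$. By \eqref{eqn:U}, \eqref{eqn:costs} and \eqref{eqn:contraction},
\begin{align*}
\cS^c_rU_z&\le U_z+(\ve-c)r\le U_{z'}+\big((\ve-c)r-\Delta\big)^+,\\
U_{z'}&\le\cS^c_r\big(U_{z'}-(\ve'-c)r\big)\le\cS^c_rU_z+P_r\big(\Delta-(\ve'-c)r\big)^+ .
\end{align*}
By Proposition \ref{prop:length}, the mean of each positive part is at most
\begin{equation}\label{eqn:step}
[\Delta]+(\ve-\ve')r\le25\big(\Psi(\ve)-\Psi(\ve')\big).
\end{equation}
Hence $\|\cS^c_rU_z-U_{z'}\|\le50(\Psi(\ve)-\Psi(\ve'))$. Divide $[0,t]$ into such steps. The operators do not increase distances, so the total error is at most the sum of these bounds, and the sum telescopes.
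\end{proof}

\begin{lemma}\label{lem:flat}
Let $\ell,\delta$ be as in Theorem \ref{thm:main}. Let $u=g$, or $u=U_b$ with $b\ge z_0$, and put $u_t=\cS_tu$, $\bar u(t)=\mu(u_t)$. Then $\bar u$ is continuous, non-decreasing and concave, and for $t\ge0$
\begin{gather}
\mu\big((q+\bar u(t)-u_{t+\ell})^+\big)\le C\delta,\label{eqn:flat1}\\
\|u_{t+\ell}-q-\bar u(t+\ell)\|\le2\big(\bar u(t+\ell)-\bar u(t)\big)+C\delta.\label{eqn:flat2}
\end{gather}
\end{lemma}
\begin{proof}
In both cases $u_r\ge u$ and $\|u_r-u\|\to0$ as $r\to0$. For $g$ this follows from right-continuity, and for $U_b$ from $0\le u_r-u\le4r$. So $u_t$ is non-decreasing in $t$. The increment $\bar u(t+r)-\bar u(t)=\|\cS_tu_r-\cS_tu\|$ is non-increasing in $t$, which gives continuity and concavity.

Write $t=n+r$ with an integer $n$ and $r\in[0,1)$. By Lemma \ref{lem:cov}, $[P_\ell u_r]\le C\delta$: for $g$ use $|u_r|\le F$, and for $U_b$ use $0\le u_r-u\le F$ and the series \eqref{eqn:series}. Applying $P_\ell$ to \eqref{eqn:iterated} for $u_r$, we get $[P_\ell u_t]\le C\delta$. Together with \eqref{eqn:q} this gives
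\[
\|q_\ell+P_\ell u_t-q-\bar u(t)\|\le C\delta .
\]
The function $u_{t+\ell}-q_\ell-P_\ell u_t$ is non-negative, since one may wait for the time $\ell$, and its mean is $\bar u(t+\ell)-\bar u(t)$. Both estimates follow.
\end{proof}

The error in Lemma \ref{lem:tracking} is of order $\ell H(a)+\delta$, and $\ell H(a)$ is about the distance travelled by $v$ in the time $\ell$. We restart the comparison whenever $H$ has halved, and turn each error into a delay of order $\ell$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\Theta\le3\ell$ and $\Psi(\ve)\le C(\ell\ve+\delta)$. Put $\lambda=\log(2\ell/\delta)$.

\emph{Step 1: restarting.} Let $R(a)=C_1(\ell H(a)+\delta)$, where $C_1\ge8$ is a large numerical constant. Take $a\ge z_0$, $t,r\ge0$ and $\gamma=(a-V(t))^+$. By \eqref{eqn:U} and \eqref{eqn:flat1}, $\mu((U_a-\gamma-w_{t+\ell})^+)\le R(a)/2$. So \eqref{eqn:contraction} and Lemma \ref{lem:tracking} give
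\begin{equation}\label{eqn:lower}
V(t+\ell+r)\ge\mu\big(\cS_r(U_a-\gamma)\big)-\tfrac12R(a)\ge\Phi_r(a)-\gamma-R(a).
\end{equation}
For $b\ge z_0$ let $\tilde V(t)=\mu(\cS_tU_b)\ge V(t)$. Lemma \ref{lem:tracking} gives $\tilde V(r)\le\Phi_r(b)+R(b)$. Together with \eqref{eqn:U} and \eqref{eqn:flat2} it also gives, for $t\ge\ell$ and $a=\tilde V(t)$,
\begin{equation}\label{eqn:upper}
\tilde V(t+r)\le\Phi_r(a)+2\big(\tilde V(t)-\tilde V(t-\ell)\big)+R(a).
\end{equation}
Either $z_0=\mu(g)$ or $H(z_0)=4$. By Lemma \ref{lem:W} we can therefore fix $C_1$ so that in addition $z_0-\mu(g)\le R(z_0)$.

\emph{Step 2: levels.} Put $\rho=32C_1\ell$, and let $b$ minimise the convex function $z+4\rho H(z)$ on $[z_0,\omega(\delta/\ell)]$. Then $b-z_0\le16\rho$, and so $b-\mu(g)\le C\ell$. We have $H>4$ to the left of $z_0$, and $H(z)\ge\max(\delta/\ell,(b-z)/(4\rho))$ on $[z_0,b)$. Integrating $1/H$, we see that $v$ reaches $b$ at a time $T_0\le C\ell\lambda$.

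Set $a_0=b$. If $H(b)\le\delta/\ell$, set $n=0$. Otherwise define $a_j$, $T_j$ and $s_j$ by
\[
H(a_j)=2^{-j}H(b),\qquad v(T_j)=a_j,\qquad s_j=T_{j+1}-T_j,
\]
and let $n$ be the first index with $H(a_n)\le\delta/\ell$. In both cases $n\le C\lambda$ and $R(a_n)\le2C_1\delta$.

If $n\ge1$, then $b<\omega(\delta/\ell)$, so $z+4\rho H(z)$ is non-decreasing on $[b,\infty)$. Hence $s_j\ge(a_{j+1}-a_j)/H(a_j)\ge2\rho$ for all $j$. In particular, the solution started at $a_j$ has speed at least $H(a_j)/4$ up to the time $s_j+\rho$. For $j<n$ we have $R(a_j)\le2C_1\ell H(a_j)$, and therefore
\begin{equation}\label{eqn:delay}
\Phi_r(a_j)+4R(a_j)\le\Phi_{r+\rho}(a_j),\qquad0\le r\le s_j,\quad j<n.
\end{equation}

\emph{Step 3: the lower bound for $V$.} We first find $t_0\le C\ell\lambda$ with $V(t_0)\ge b-3R(b)$. If $b=z_0$, take $t_0=0$. If $b>z_0$, convexity gives $b-z\le4\rho(H(z)-H(b))$ for all $z\le b$. Given $\gamma>0$, put $\ve=H(b)+\gamma/(8\rho)$. The last inequality for $z=\omega(\ve)$ shows that $\omega(\ve)\ge b-\gamma/2$. By \eqref{eqn:costs},
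\[
W_\ve\le\cS_{8\rho}(W_\ve-8\rho\ve)\le\cS_{8\rho}(U_b-\gamma).
\]
The first inequality in \eqref{eqn:lower} now implies
\[
\big(b-V(t+\ell+8\rho)\big)^+\le\tfrac12\big(b-V(t)\big)^++R(b).
\]
As $b-V(0)\le C\ell$ and $R(b)\ge\delta$, at most $C\lambda$ iterations produce $t_0$.

Suppose that $V(t_j)\ge a_j-3R(a_j)$ and $j<n$. By \eqref{eqn:lower} and \eqref{eqn:delay},
\[
V(t_j+\ell+\rho+r)\ge\Phi_r(a_j)=v(T_j+r),\qquad0\le r\le s_j.
\]
So we can continue with $t_{j+1}=t_j+\ell+\rho+s_j$. At the last level \eqref{eqn:lower} gives $V(t_n+\ell+r)\ge v(T_n+r)-8C_1\delta$ for all $r\ge0$. Since $t_j-T_j\le t_0+n(\ell+\rho)\le C\ell\lambda$, the second inequality in \eqref{eqn:main} holds for $T\ge T_0$. It extends to $T<T_0$ by monotonicity, after adding $T_0$ to $s$.

\emph{Step 4: the upper bound for $V$.} Let $\tilde t_j\le\infty$ be the first time at which $\tilde V$ equals $a_j$, so that $\tilde t_0=0$. We prove by induction that if $j\le n$ and $\tilde t_j<\infty$, then
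\begin{equation}\label{eqn:induction}
\tilde V(\tilde t_j+r)\le\Phi_r(a_j)+2R(a_j),\qquad r\ge0.
\end{equation}
For $j=0$ this was shown in Step 1. Assume it for some $j<n$. By \eqref{eqn:delay}, $\tilde V(\tilde t_j+r)\le v(T_j+r+\rho)$ for $r\le s_j$. Hence
\[
\tilde t_{j+1}-\tilde t_j\ge s_j-\rho\ge s_j/2\ge\ell.
\]
If $\tilde t_{j+1}<\infty$, concavity of $\tilde V$ gives
\[
\tilde V(\tilde t_{j+1})-\tilde V(\tilde t_{j+1}-\ell)\le\ell\,\frac{a_{j+1}-a_j}{s_j/2}\le2\ell H(a_j)\le\tfrac12R(a_{j+1}),
\]
and \eqref{eqn:upper} yields \eqref{eqn:induction} for $j+1$.

We have also shown that $T_j-\tilde t_j\le T_0+n\rho\le C\ell\lambda$. Let $j<n$ and $\tilde t_j\le T<\tilde t_{j+1}$. Then $\tilde V(T)\le v(T+T_j-\tilde t_j+\rho)$. This was proved above for $T-\tilde t_j\le s_j$, and for larger $T$ it follows from $\tilde V(T)\le a_{j+1}$. For $T\ge\tilde t_n$, \eqref{eqn:induction} gives $\tilde V(T)\le v(T+T_n-\tilde t_n)+4C_1\delta$. As $V\le\tilde V$, the first inequality in \eqref{eqn:main} follows.
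\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:expansion}]
Since $v'(T)\to0$ and $\delta$ is arbitrarily small, Theorem \ref{thm:main} gives $V(T)-v(T)\to0$. Then \eqref{eqn:flat2} and \eqref{eqn:U} show that
\begin{equation}\label{eqn:attraction}
\|w_t-q-v(t)\|\to0,\qquad\|w_t-U_{v(t)}\|\to0\qquad\text{as }t\to\infty.
\end{equation}
In particular $W_0=q+z^*$, and so $g-q\le z^*$. Conversely, by \eqref{eqn:q} the process $\int_0^tf(X_s)ds+q(X_t)$ is a $\prob^\mu$-martingale. Optional sampling on finite grids gives $V(T)\le\esssup(g-q)$, as in \cite[Remark 2.14]{PS14}. This identifies $z^*$.

It remains to treat $c\ne0$. If $z^*=\mu(g)$, then $w_T=g=q+\mu(g)$ and $w^c_T=g+c^-T=q+v^c(T)$. Otherwise fix $t$ so large that $a=v(t)\ge z_0$, and note that $H(a)>0$. Let $|c|<H(a)$ and $T\ge t$. We have $|w^c_t-w_t|\le|c|t$. As $H$ is non-increasing,
\[
|v^c(T)-\Phi^c_{T-t}(a)|\le|v^c(t)-v(t)|\le|c|t .
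\]
Lemma \ref{lem:tracking} and \eqref{eqn:U} now give
\[
\|w^c_T-q-v^c(T)\|\le2|c|t+\|w_t-U_{v(t)}\|+52\,\Psi(v'(t)).
\]
The right-hand side does not depend on $T$. Let $c\to0$ and then $t\to\infty$.
\end{proof}

\begin{cor}\label{cor:rate}
Suppose that $\alpha(k)$ decays exponentially and $\ee^\mu\{\xi^p\}<\infty$ for some $p>1$. For every $N>0$ there is $A$ such that for all large $T$
\[
v(T-A\log^2T)-T^{-N}\le V(T)\le v(T+A\log^2T)+T^{-N}.
\]
In particular $V(T)-v(T)=O\big((1+|v(T)|)\,T^{-1}\log^2T\big)$.
\end{cor}
\begin{proof}
The sequence $\theta(k)$ decays exponentially. Apply Theorem \ref{thm:main} with $\delta=T^{-N}/C$ and $\ell=O(\log T)$. The last assertion follows from the concavity of $v$.
\end{proof}

\begin{remark}
Take a chain on $\{0,1\}$ with unit jump rates, $f=0$ and $g(x)=x$. Then $V(T)=1-\frac12e^{-T}$, while $H(z)=2(1-z)$ on $[\frac12,1]$ and $v(T)=1-\frac12e^{-2T}$. So the term $C\delta$ in \eqref{eqn:main} cannot be omitted, and $s$ has to grow at least like $\log(1/\delta)$.
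\end{remark}

We now pass to individual starting points. Under (A1) and (B), the function $w^c_T(x)$ is continuous in $(T,x)$, and the first time $t$ at which $w^c_{T-t}(X_t)=g(X_t)$ is optimal. For bounded $f$ this is proved in \cite[Section 3]{PS16}. The truncation used there gives continuity for unbounded $f$ as well, because the probability of leaving a large compact set before $T$ is small locally uniformly in $x$ \cite[Proposition 2.1]{PS10}. Optimality then follows from \cite[Section 2.2]{PesShi}. The same truncation shows that $q_t$, $P_kq_1$ and $P_kw_t$ are continuous. Relations \eqref{eqn:D} and \eqref{eqn:iterated} for $u=w^c_t$ now hold at every point.

\begin{theorem}\label{thm:pointwise}
Assume {\rm(A1)}, {\rm(A2)} and $\mu(f)=0$. If $f$ or $g$ is unbounded, assume also {\rm(B)} and {\rm(M)}. Suppose that $\mu$ has full support or that $z^*=\infty$. Then $q_n$ converges locally uniformly to a continuous version of $q$, and
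\[
w^c_T(x)-v^c(T)\to q(x)\qquad\text{as }T\to\infty,\ c\to0,
\]
uniformly on compact sets.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:A2}, (M) holds in all cases. The assertion on $q_n=\sum_{k<n}P_kq_1$ follows from (A2). Let $T=n+r$ with an integer $n$ and $r\in[0,1)$. By \eqref{eqn:iterated},
\begin{equation}\label{eqn:pointwise}
w^c_T-\mu(w^c_T)=q_n+(P_n-\mu)w^c_r+\sum_{k<n}(P_k-\mu)D^c(w^c_{T-1-k}).
\end{equation}
By (A2), the second term tends to zero locally uniformly, and the $k$-th term of the sum is bounded by a fixed multiple of $K(x)h(k)$. Put $d_t=D(w_t)=w_{t+1}-q_1-Pw_t$. These functions decrease to some $d\ge0$, and $\mu(d_t)=V(t+1)-V(t)\to0$. For $c=0$, \eqref{eqn:pointwise} gives at every point
\[
\lim_{T\to\infty}\big(w_T-V(T)\big)=q+\sum_{k\ge0}P_kd .
\]
If $z^*=\infty$, then $w_T\to\infty$ everywhere, and $d=0$ everywhere by \eqref{eqn:D}. If $z^*<\infty$ and $\mu$ has full support, the inequality $w_T\le q+z^*$ extends by continuity to all points, and again $d=0$ everywhere. By Dini's theorem $P_kd_t\to0$ locally uniformly for each $k$.

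For $t'\ge t$ we have $w^c_{t'}\ge w_t-|c|t$, so $0\le D^c(w^c_{t'})\le d_t+|c|(t+1)$. Hence each term of the sum in \eqref{eqn:pointwise}, and therefore the whole sum, tends to zero locally uniformly as $T\to\infty$ and $c\to0$. Finally, $\mu(w^c_T)-v^c(T)\to0$ by Theorem \ref{thm:expansion}.
\end{proof}

\begin{remark}
If $z^*<\infty$, some condition on the support is needed, since $g$ may exceed $q+z^*$ at a transient point.
\end{remark}

\section{Stopping times for long horizons}\label{sec:times}
Under (B), the stopping regions $\Gamma_\ve=\{x:W_\ve(x)=g(x)\}$ of the infinite horizon problems are closed. The next result says that with the time $t$ left one may act as if there were no deadline but waiting cost $v'(t)$ per unit time.

\begin{prop}\label{prop:rule}
Assume {\rm(B)}. Let $T=t+n$ with $t>0$ and an integer $n\ge0$. Define $\hat\tau$ as follows. During $[j,j+1)$, $j=0,\dots,n-1$, stop at the first entrance to $\Gamma_{v'(T-j)}$. If the process has not been stopped before the time $n$, use the optimal stopping time for the remaining horizon $t$. Then
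\[
\lim_{t\to\infty}\ \sup_{n\ge0}\ \big(V(t+n)-\ee^\mu\{J_{\hat\tau}\}\big)=0.
\]
\end{prop}
\begin{proof}
If $z^*=\mu(g)$, then $\hat\tau=0$ is optimal. So let $v'>0$. Fix $\ve>0$ and let $\sigma$ be the entrance time to $\Gamma_\ve$. We argue as in \cite[Lemma 2.12]{PS14}. The optimal stopping times $\sigma_L$ for $w^\ve_L$ increase with $L$ and do not exceed $\sigma$. If their limit is finite, then by quasi left-continuity $w^\ve_{L'}=g$ at the limiting position, for every $L'$. Thus $\sigma_L\uparrow\sigma$. Applying the Markov property at the time $1$ to the payoff of $\sigma_L$ and using dominated convergence, we get for $\mu$-almost all $x$
\[
W_\ve(x)=\ee^x\Big\{\int_0^{\sigma\wedge1}\big(f(X_s)-\ve\big)ds+\ind{\sigma<1}\,g(X_\sigma)+\ind{\sigma\ge1}W_\ve(X_1)\Big\}.
\]
Here we used that $W_\ve(X_1)=g(X_1)$ on $\{\sigma=1\}$.

Take $t$ with $v(t)\ge z_0$. Let $Y_n(x)=\ee^x\{J_{\hat\tau}\}$ for the horizon $t+n$, so that $Y_0=w_t$, and put $a_n=v(t+n)$. Comparing the last formula for $\ve=H(a_{n+1})$ with the first step of $\hat\tau$ gives
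\[
(U_{a_{n+1}}-Y_{n+1})^+\le P(U_{a_n}-Y_n)^++P\big(U_{a_{n+1}}-U_{a_n}-H(a_{n+1})\big)^+ .
\]
By \eqref{eqn:step}, $\mu(Y_n)\ge v(t+n)-\|U_{v(t)}-w_t\|-25\Psi(v'(t))$. The claim follows from \eqref{eqn:attraction}.
\end{proof}

When $v'$ varies regularly, optimal stopping times have a limit law of the form known for independent offers \cite{KK90}.

\begin{prop}\label{prop:law}
Under the assumptions of Corollary \ref{cor:rate}, suppose that $v'$ is positive and regularly varying with an index $-\beta\le0$. Let $\tau_T\le T$ be stopping times with $V(T)-\ee^\mu\{J_{\tau_T}\}=o(Tv'(T))$. Then
\[
\prob^\mu\{\tau_T\ge uT\}\to(1-u)^\beta,\qquad0<u<1.
\]
\end{prop}
\begin{proof}
Put $t=(1-u)T$ and $\gamma=v(t+\kappa T)-v(t)$, where $0<|\kappa|<1-u$. Using the stopping time $\tau_T\wedge uT$, we obtain
\[
\mu\big(\cS_{uT}(w_t+\gamma)\big)\ge\ee^\mu\{J_{\tau_T}\}+\gamma\,\prob^\mu\{\tau_T\ge uT\}.
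\]
Take $\ell,\delta$ as in the proof of Corollary \ref{cor:rate}, with $N>\beta$. By that corollary, \eqref{eqn:flat2} and \eqref{eqn:U}, the quantities $|V(T)-v(T)|$, $\Psi(v'(t+\kappa T))$ and $\|w_t+\gamma-U_{v(t+\kappa T)}\|$ are $O(v'(T)\log^2T)$. By Lemma \ref{lem:tracking} the left-hand side equals $v(T+\kappa T)+o(Tv'(T))$. Subtracting $v(T)$ and dividing by $Tv'(T)$ gives
\[
\int_1^{1+\kappa}y^{-\beta}dy\ge\prob^\mu\{\tau_T\ge uT\}\int_{1-u}^{1-u+\kappa}y^{-\beta}dy+o(1).
\]
Let $T\to\infty$, and then let $\kappa\to0$ from each side.
\end{proof}

\section{Examples}\label{sec:examples}
We first compute $v$ for the Ornstein-Uhlenbeck process $dX_t=-X_tdt+\sqrt2\,dB_t$. It is exponentially mixing, and $\mu$ is the standard normal law, with the density $\varphi$ and the distribution function $\mathcal N$. Let $g=0$ and let $f$ be strictly decreasing, of polynomial growth, with $\mu(f)=0$. Put
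\[
e(b)=\frac1{\mathcal N(b)}\int_{-\infty}^bf(y)\varphi(y)dy,\qquad m(b)=\int_{-\infty}^b\frac{\mathcal N(y)^2}{\varphi(y)}dy .
\]
The function $e$ decreases to zero and $f\le e$. The function
\[
W(x)=\int_{x\wedge b}^b\big(e(y)-e(b)\big)\frac{\mathcal N(y)}{\varphi(y)}dy
\]
is non-negative, of class $C^1$ and of polynomial growth. It satisfies $W''-xW'+f-e(b)=0$ for $x<b$, while $W=0$ and $f\le e(b)$ for $x\ge b$. By It\^o's formula $W=W_{e(b)}$. Integrating with respect to $\mu$ and using Lemma \ref{lem:H}, we find $v$ in a parametric form:
\[
v(T)=\int_{-\infty}^b\big(e(y)-e(b)\big)m'(y)dy,\qquad T=-\int_{-\infty}^bm(y)\frac{e'(y)}{e(y)}dy,\qquad v'(T)=e(b).
\]
In both cases below $-e'(b)/e(b)\sim b$ as $b\to\infty$, so $T\sim m(b)\sim1/(b\varphi(b))$.

For the bounded reward $f=-\tanh$ we have $e(y)m'(y)=1/y+O(y^{-3})$ as $y\to\infty$, and $e(b)m(b)\to0$. Theorem \ref{thm:pointwise} gives, locally uniformly and with a constant $\kappa$,
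\[
w_T(x)=q(x)+\tfrac12\log\log T+\kappa+o(1).
\]
For $f(x)=-x$ we have $\ee^\mu\{J_\tau\}=\ee^\mu\{X_\tau\}$, $e=\varphi/\mathcal N$ and $v(T)=b-(1+o(1))/b$. By Corollary \ref{cor:rate}, the parametric formula determines the value up to $O(T^{-1}\log^{3/2}T)$. In particular
\[
\sup_{\tau\le T}\ee^\mu\{X_\tau\}=\sqrt{2\log T}+\frac{\log\log T-\log\pi-2+o(1)}{2\sqrt{2\log T}} .
\]
In both cases $v'$ varies regularly with the index $-1$. By Proposition \ref{prop:law}, the optimal stopping time divided by $T$ is asymptotically uniform on $[0,1]$ under $\prob^\mu$.

The last result shows that just beyond (M) the expansion can fail for every choice of the offer intensity. For $r=1$ it shows that, even for bounded rewards, the rate in (A2) cannot be relaxed to $h(k)=1/(1+k)$.

\begin{prop}\label{prop:sharp}
Let $r\ge1$. There are a process on $[0,\infty)$ satisfying {\rm(A1)} and
\[
\|P_t(x,\cdot)-\mu\|_{TV}\le\mathrm{const}\cdot(1+x)^r(1+t)^{-r},
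\]
and a continuous function $f$ with $\mu(f)=0$, bounded if $r=1$, such that the following holds for $g=0$. We have $M<\infty$ and $\theta(k)=O(1/k)$, but $V(T)-\hat v(T)$ does not tend to zero for any solution of $\hat v'=\hat H(\hat v)$ with a non-negative, convex and non-increasing $\hat H$.
\end{prop}
\begin{proof}
Take $L_1\ge10$ and $L_{k+1}\ge10kL_k$; a further growth condition is imposed below. The process moves down at unit speed and waits at $0$. At the points of independent Poisson processes with the rates $c_k=L_k^{-r-1}$, called points of type $k$, it jumps from $x$ to $x\vee L_k$. The process started at $x$ is $(x-t)\vee X^0_t$, where $X^0$ starts at $0$, so (A1) holds. Poisson processes on the whole line give a stationary version, and
\[
\mu\big((y,\infty)\big)\le\sum_{k:\,L_k>y}c_kL_k\le2y^{-r}.
\]
Processes started at $x$ and $x'$ agree from the time $x\vee x'$ on. This gives the bound in total variation, and $\alpha(k)=O(k^{-r})$.

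Let $G$ be the sum of a smooth unimodal bump of height $1$, supported in $[0.2,0.3]$, and its translate by $0.6$. Put $G_k(x)=L_k^rG(x/L_k)$. The generator maps $G_k$ to
\[
f_k=-G_k'-G_k\sum_{j\ge k}c_j .
\]
These functions have disjoint supports, mean zero, suprema $O(L_k^{r-1})$ and norms $\|f_k\|=O(1/L_k)$. Let $f=\sum_kf_k$. Then $\xi$ is at most a constant multiple of $(1+X_1)^{r-1}$. Hence $M<\infty$, $\Lambda(p)=O(p^{1/r})$ and $\theta(k)=O(1/k)$.

Fix $t>0$, and let $T=tL_k$ with $k\to\infty$. Dropping all $f_j$ with $j>k$ changes $V(T)$ by $O(T/L_{k+1})=o(1)$. With $G_{<k}=\sum_{j<k}G_j$, Dynkin's formula gives
\begin{equation}\label{eqn:dynkin}
V(T)=\sup_{\tau\le T}\ee^\mu\{(G_{<k}+G_k)(X_\tau)\}-\mu(G_{<k}+G_k)+o(1).
\end{equation}
Call a point of type $j$ relevant if it lies in $[-L_j,T]$. Outside an event of probability $o(L_k^{-r})$, there is no relevant point of a type $j>k$ and at most one of type $k$. If there is none, then $X\le L_{k-1}$ on $[0,T]$. If there is one, at the time $(y-1)L_k$, then $G_k(X_s)=L_k^rG(y-s/L_k)$ on $[0,T]$. Therefore
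\[
\ee^\mu\Big\{\max_{s\le T}G_k(X_s)\Big\}=\psi(t)+o(1),\qquad\psi(t)=\int_\er\ \max_{[y-t,y]}G\ dy .
\]
So the supremum in \eqref{eqn:dynkin} is at most $L_{k-1}^r+\psi(t)+o(1)$.

This bound is attained by the following rule. If the process is seen above $L_{k-1}$ before $T-\sqrt T$, stop at a time up to $T$ which maximises $G_k$ along the descent at unit speed. This case contributes at least $\psi(t)-o(1)$. Otherwise stop at the first visit to a maximiser of $G_{<k}$ after $T-\sqrt T$, or at $T$ if there is none. Let $\pi_k(s)$ be the probability that the stationary process built from the types $j<k$ misses these maximisers in an interval of length $s$. It depends only on $L_1,\dots,L_{k-1}$ and tends to zero as $s\to\infty$. The second case contributes at least $L_{k-1}^r\big(1-O(L_k^{-r})-\pi_k(\sqrt T)\big)$. This is $L_{k-1}^r-o(1)$ if we choose $L_k$ so large that $L_{k-1}^r\pi_k(L_k^{1/3})\le1/k$. Consequently there are constants $\beta_k$ with
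\[
V(tL_k)-\beta_k\to\psi(t),\qquad t>0.
\]
For $0<z<1$ the set $\{G>z\}$ consists of two intervals separated by a gap $\gamma_z\in[0.5,0.6]$. Hence $\psi(t)=\psi(0)+t+\int_0^1(t\wedge\gamma_z)\,dz$, so that $\psi'=2$ on $(0,0.5)$ and $\psi'=1$ on $(0.6,\infty)$.

Suppose that $V-\hat v\to0$. Then $\hat v$ is concave and unbounded, and $\log\hat v'$ is convex, because its right derivative $\hat H'_+(\hat v)$ is non-decreasing. The concave functions $t\mapsto\hat v(tL_k)-\beta_k$ converge to $\psi$, so their derivatives converge to $\psi'$ on both intervals. Thus $\log\psi'$ satisfies the convexity inequality at the points $0.1$, $0.2$, $1$. Its values there are $\log2$, $\log2$, $0$, which is a contradiction.
\end{proof}

\end{document}
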